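# Nonexistence and undecidability of optimal translational-rotational dictionaries beyond 90 degree rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least squares approximation of a dataset in $L^2(\mathbb R^2)$ by the square lattice translates of $\kappa$ generators and of their rotates by multiples of $360/N$ degrees. For $N\in\{1,2,4\}$, optimal generators are known to be given by singular value decompositions. We prove that this theory extends to no other $N$, for any $\kappa$. There are real band-limited datasets with no optimal generators. For datasets with piecewise constant Fourier transforms, it is undecidable whether optimal generators exist, and whether the infimum of the error is zero. For digital images, with the lattice spacing as part of the input, this infimum is NP-hard to approximate within any constant factor. For 45 degree rotations, one generator and two images suffice for all these results.

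## 1. Introduction

This work determines for which rotation angles one can find an optimal dictionary of translates and rotates. Barbieri, Cabrelli, Hernández and Molter [1] considered a dataset of images, and constructed $\kappa$ generators whose lattice translates and 90 degree rotates approximate it with the least quadratic error. Filters in image analysis are often used at more than four orientations (see e.g. [7]), so it is natural to ask for the same result with $N$ equally spaced angles.

We keep the dictionary and the error of [1]. Since a 45 degree rotation does not act on the pixel grid, we work in $L^2(\mathbb R^2)$, a setting covered by the companion paper [2]. For every $\kappa\ge1$ and every $N\notin\{1,2,4\}$, Theorem 4.1 shows the following.

- Optimal generators may not exist, even for real band-limited data.
- For data with piecewise constant Fourier transforms, no algorithm decides whether optimal generators exist, or whether the error can be made arbitrarily small.
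- For $d\times d$ integer images and a lattice spacing given in the input, approximating the optimal error within any constant factor is NP-hard.

For $N\in\{1,2,4\}$, in contrast, a minimizer always exists, both questions are decidable, and the optimal error can be computed in polynomial time up to any fixed fraction of the energy of the data.

The closest earlier results are positive. Optimal shift-invariant spaces were constructed in [3]. This was extended to representations of abelian groups [4], extra invariance [5], rotations that preserve the lattice [1, 2], and smooth generators [6]. We know of no earlier result on the existence or complexity of optimal generators tied by rotations that do not preserve the lattice. Hardness is known for sparse dictionary learning [8] and weighted low-rank approximation [9], and nonexistence for low-rank tensor approximation [10]. The present problem has neither a sparsity constraint nor weights.

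Several ideas come from other areas. Encoding equations by projective incidences goes back to von Staudt and Mnëv [11]. Forcing rigidity with edge-disjoint connected subgraphs resembles Tay's theorem [12]. Simultaneous conditions on incommensurable lattices appear in tiling problems [13]. The parity obstruction to measurable solutions is classical, see [14]. Allowing parity to break only at a halting computation is adapted from [15, Section 6], see also [16]. The new step is Theorem 3.7, which turns any system of local Boolean equations into a dataset whose approximation error measures the proportion of violated equations.

The paper is organized as follows. Section 2 states the problem. Section 3 rewrites it in the Fourier domain and constructs the datasets. Section 4 states and proves the main theorem. Besides standard facts on shift-invariant spaces, we use Berger's theorem, the Rokhlin lemma and the PCP theorem, each stated where it is needed.

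## 2. The approximation problem

### 2.1 Translations and Rotations

We identify $\mathbb R^2$ with $\mathbb C$. The lattice of translations is $\Lambda=\mathbb Z[i]$, and its annihilator is $L=\mathbb Z[i]$. Fix integers $N,\kappa\ge1$, and set
$$\zeta=\exp(2\pi i/N),\qquad k=N\kappa,\qquad T(\lambda)f=f(\cdot-\lambda),\qquad Rf=f(\zeta\,\cdot).$$
Implicit constants may depend on $N$ and $\kappa$.

**Definition 2.1.** For $\Psi=\{\psi_j\}_{j=1}^\kappa\subset L^2(\mathbb R^2)$, the *dictionary* of $\Psi$ is
$$\{T(\lambda)R^g\psi_j:\ \lambda\in\Lambda,\ 0\le g<N,\ 1\le j\le\kappa\},$$
and $S(\Psi)$ is its closed linear span.

If $N$ divides $4$, the dictionary consists of orbits of a crystallographic group. Otherwise $\zeta\notin\mathbb Q(i)$, and $S(\Psi)$ need not be invariant under $R$. Taking orbits under the whole group generated would then make the problem trivial: that group contains a dense set of translations, so one Gaussian would generate $L^2(\mathbb R^2)$.

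### 2.2 Best Approximation

For a dataset $\mathscr F=\{f_1,\dots,f_m\}$, let $\|\mathscr F\|^2=\sum_s\|f_s\|^2$ and
$$\mathscr E[\mathscr F,\Psi]=\sum_{s=1}^m\|f_s-\mathbb P_{S(\Psi)}f_s\|^2,\qquad \mathscr E^*[\mathscr F]=\inf_\Psi\mathscr E[\mathscr F,\Psi],$$
where $\mathbb P_{S(\Psi)}$ is the orthogonal projection. A family $\Psi$ is *optimal* if it attains the infimum. To speak of algorithms, we use two classes of finitely described data.

**Definition 2.2.** A *step image* is a real function whose Fourier transform is a finite linear combination of indicator functions of rectangles, with coefficients and vertices in $\mathbb K=\mathbb Q(i,\zeta)$.

A *digital image* is a $d\times d$ integer matrix, with $d=pq$ odd, viewed as a function supported in $[-p/2,p/2)^2$ and constant on pixels of side $1/q$. The numbers $p,q$ are common to the dataset and are part of the input. As in [1], the lattice spacing is $q$ pixels.

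Our datasets will have $m_0$ images, where $m_0=k/4$ if $4$ divides $N$, and $m_0=k$ otherwise. For $N=8$ and $\kappa=1$ we have $m_0=2$. This is the least possible, since a single image is its own optimal generator.

## 3. Fourier analysis of rotated lattices

### 3.1 Fibers and networks

Choose Borel representatives of the Fourier transforms, and form the row vectors
$$v(\xi)=\big(\widehat{\psi_j}(\zeta^g\xi)\big)_{j,g}\in\mathbb C^k,\qquad x(\xi)=\big(\widehat{f_s}(\xi)\big)_s\in\mathbb C^m .$$
If $\Pi$ is the permutation matrix that shifts the index $g$ cyclically, then
$$v(\zeta\xi)=v(\xi)\Pi. \tag{3.1}$$
Conversely, every square integrable $v$ satisfying (3.1) comes from a family $\Psi$.

We use two standard facts, see [17]. First, $\mathbb P_{S(\Psi)}$ acts on almost every coset $F\in\mathbb C/L$ as the projection of $\ell_2(F)$ onto the span of the components of $v|_F$. Thus
$$\mathscr E[\mathscr F,\Psi]=\int_{\mathbb C/L}\ \min_{C\in\mathbb C^{k\times m}}\ \sum_{\xi\in F}|v(\xi)C-x(\xi)|^2\,dF. \tag{3.2}$$
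Second, the dictionary is a frame for $S(\Psi)$ with bounds $A,B$ exactly when the nonzero eigenvalues of $\sum_{\xi\in F}v(\xi)^*v(\xi)$ lie in $[A,B]$ for almost every $F$.

For comparison, we record what follows from [2] when the rotation preserves the lattice.

**Proposition 3.1.** *Let $N\in\{1,2,4\}$. Every dataset has optimal generators. For step images, it is decidable whether $\mathscr E^*[\mathscr F]=0$. For digital images, $\mathscr E^*[\mathscr F]$ can be computed within $\eta\|\mathscr F\|^2$ in time polynomial in $1/\eta$ and the input size.*

*Proof.* Existence is part of [2, Theorem 5.2]. Let $\mu_1(F)\ge\mu_2(F)\ge\cdots$ be the eigenvalues of the Gram matrix of the vectors $\widehat{R^gf_s}|_F$. Then
$$\mathscr E^*[\mathscr F]=\frac1N\int_{\mathbb C/L}\sum_{j>k}\mu_j(F)\,dF .$$
Indeed, $S(\Psi)$ is invariant under $R$, so adding the rotates to the dataset multiplies the error by $N$. The Eckart–Young theorem gives the lower bound on each coset. Almost every coset has $N$ distinct rotates, so the bound is attained by taking leading singular vectors on one coset of each orbit and extending by (3.1).

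For step images, the Gram matrix is constant on the cells of a computable polygonal partition, and it suffices to compute its rank on each cell. For digital images, its entries are trigonometric polynomials of degree at most $p$ in each variable, with coefficients $\langle R^gf_s,T(\lambda)R^{g'}f_{s'}\rangle$. The Lipschitz constant of the integrand is therefore at most $\|\mathscr F\|^2$ times a polynomial in $m,p$, and a Riemann sum gives the claim. $\square$

For other $N$, relation (3.1) ties different points of one coset to points of many other cosets. We describe this coupling with a graph.

**Definition 3.2.** A *network* is a simple, locally finite, bipartite graph with a *label* $a_{c,e}\in\mathbb Q^k$ for each vertex $c$ and each edge $e$ at $c$. Its two sides are called left and right. A *field* assigns a row vector $u_e\in\mathbb C^k$ to each edge. Its *defect* at $c$ is
$$\delta_c(u)=\min_{C\in\mathbb C^{k\times k}}\sum_{e\ni c}|u_eC-a_{c,e}|^2 .$$

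From now on $N\notin\{1,2,4\}$, so $k\ge3$. We denote by $\mathbf e_1,\dots,\mathbf e_k$ the standard basis of row vectors.

### 3.2 Networks for Boolean equations

A *clause* is an equation $b_1+b_2+b_3=1$ in three distinct bits $b_j\in\{0,1\}$, with the sum taken in $\mathbb Z$. We first express a clause by incidences in the complex projective space $\mathbb{CP}^k$. A *test* is the condition that $k+1$ listed points lie on a hyperplane. Each listed point is either a rational constant or an unknown, and no unknown is listed twice.

**Lemma 3.3.** *There are a finite list of tests in eight unknowns $X_1,\dots,X_8$, and distinct vectors $w^0,w^1\in\mathbb Q^k$, with the following properties.*

*i) There are exactly three solutions, one for each solution of $b_1+b_2+b_3=1$. In that solution, $X_j=[w^{b_j}:1]$ for $j=1,2,3$.*

*ii) Every constant, and every point of a solution, has the form $[w:1]$ with $w_k\ne0$.*

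*iii) For each solution and each test, there is a column $\gamma\in\mathbb C^k$ such that $w\gamma=1$ for all the points $[w:1]$ of the test.*

*Proof.* We start in the projective plane, with affine coordinates $(s,t)$ and unknowns $X_j,X_j'$ ($j=1,2,3$), $Z$ and $Z'$.

Require $X_j$ to lie on the line $t=0$, and $X_j'$ on the line $s=0$. Require $X_j,X_j'$ to be collinear with $(2,-1)$, and also with $(-1,2)$. Either $X_j=X_j'$ is the origin, or the line through them is $s+t=1$. Hence $X_j=(b_j,0)$ and $X_j'=(0,b_j)$ with $b_j\in\{0,1\}$.

Require $Z$ to lie on the vertical line through $X_1$ and on the horizontal line through $X_2'$. Then $Z=(b_1,b_2)$. Require $Z'$ to lie on $t=2$ and to be collinear with $X_3$ and $(-\frac12,1)$. Then $Z'=(-1-b_3,2)$. Finally, require $Z,Z'$ to be collinear with the point at infinity of $s+t=0$. This says that $b_1+b_2=1-b_3$.

Each of these conditions is a collinearity of three points. Embed the plane in $\mathbb{CP}^k$ as a coordinate plane. Membership in it is expressed by $k-2$ tests. A collinearity in it becomes one test when we append $k-2$ constants spanning a complementary subspace.

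For each solution and each test, choose a hyperplane containing the points of the test. Apply a generic rational projective transformation. The finitely many points involved then have nonzero last two coordinates, and the finitely many hyperplanes miss $[0:\dots:0:1]$. This gives i), ii) and iii). $\square$

We now associate a network to any set of clauses in which each bit occurs at least once and finitely often. It has three kinds of components.

- **Blocks.** A block is the complete bipartite graph with left vertices $A_s$ and right vertices $B_t$, where $s,t\in\mathbb Z_{2k}$. The edge $A_sB_t$ has color $j\in\{1,\dots,k\}$ if $t-s\in\{2j-1,2j\}$. Each color forms a cycle through all the vertices. An edge of color $j$ has label $\mathbf e_j$ at both ends. Two blocks are *linked* by adding, for each $j$, an edge of color $j$ from $A_j$ in the first to $B_j$ in the second. An *anchor of value $w$* is an edge from a non-block vertex to a block vertex, with label $w$ at the block end.

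- **Point vertices.** These are left vertices. Each has $k-1$ anchors, of values $\mathbf e_1,\dots,\mathbf e_{k-1}$, with the same label at both ends. All its other edges have label $\mathbf e_k$ at the point vertex.

- **Test vertices.** These are right vertices. The vertex of a test has an anchor of value $w$ for each constant $[w:1]$ of the test, and an edge to the point vertex of each of its unknowns. All $k+1$ labels at the test vertex are $\mathbf e_1$.

Each bit receives a block and a point vertex anchored to it. Each clause receives a block, linked to the blocks of its three bits. It also receives five point vertices for $X_4,\dots,X_8$ and a vertex for each test of Lemma 3.3, all anchored to its own block. The point vertices of its bits represent $X_1,X_2,X_3$. The anchors of any one vertex go to distinct block vertices, chosen in a fixed way, so the graph is simple.

The *patch* of a clause is the network induced by the vertices of the clause and of its three bits. All patches are copies of one finite network.

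A field determines an assignment of the bits as follows. Let $C_c$ be the minimizer of least norm in the definition of $\delta_c(u)$. It is a Borel function of the vectors at $c$. For a given bit, let $X$ be its point vertex and $A$ the vertex $A_0$ of its block. Its *decoded value* is $1$ if $C_X$ is invertible and $\mathbf e_kC_X^{-1}C_A$ is closer to $w^1$ than to $w^0$, and it is $0$ otherwise.

**Lemma 3.4.** *There are $\varepsilon>0$ and a finite set $U\subset\mathbb C^k$, depending only on $k$, with the following properties.*

*i) Every assignment of the bits determines a field with values in $U$ whose defect is at most $k+1$ at the test vertices of violated clauses, and zero at all other vertices. Each $u_e$ depends only on the bits of one clause.*

*ii) If a field has defect at most $\varepsilon$ at every vertex of a patch, then the decoded values satisfy the clause of that patch.*

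*Proof.* i) Give colored edges their labels, and anchors their values. At the point vertex of a bit with value $b$, give the remaining edges the vector $w^b$. For each clause take the corresponding solution of Lemma 3.3, or a fixed solution if the clause is violated. At each of its five point vertices, give the remaining edges the vector $w$, where $[w:1]$ is the corresponding point of that solution.

At a block vertex, $C=I$ gives defect zero. At a point vertex, so does the inverse of the matrix with rows $\mathbf e_1,\dots,\mathbf e_{k-1},w$, which exists because $w_k\ne0$. At a test vertex take $C=\gamma\mathbf e_1$ if the clause is satisfied, and $C=0$ otherwise.

ii) Suppose that no $\varepsilon$ works. Then there is a sequence of vectors $u_e$ and matrices $C_c$ on one patch, with $u_eC_c=a_{c,e}+o(1)$, whose decoded values violate the clause. We do not assume that the sequence is bounded.

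At a block or point vertex the labels include $\mathbf e_1,\dots,\mathbf e_k$, so $C_c$ is eventually invertible. With $G_c=C_c^{-1}$ we have
$$u_e=(a_{c,e}+o(1))\,G_c. \tag{3.3}$$
Fix a block vertex $c_0$. Replacing every $u_e$ by $u_eC_{c_0}$, and every $C_c$ by $C_{c_0}^{-1}C_c$, changes neither $u_eC_c$ nor $C_X^{-1}C_A$. So we may assume that $G_{c_0}=I$.

Let $M\ge1$ be the largest operator norm $\|G_c\|$ over the block vertices. Applying (3.3) at both ends of an edge $cc'$ of color $j$ gives $\mathbf e_j(G_c-G_{c'})=o(M)$. Each color connects all the block vertices of the patch, so $G_c=I+o(M)$ for all of them. Hence $M=1+o(M)$, so $M$ is bounded and $G_c\to I$. By (3.3), the vector on each anchor converges to its value.

Let $c$ be a point vertex, and put $g_c=\mathbf e_kG_c$. Its anchors give $\mathbf e_jG_c=\mathbf e_j+o(1+\|G_c\|)$ for $j<k$. Therefore $\|G_c\|=O(1+|g_c|)$, and each of its other edges satisfies
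$$u_e=g_c+o(1+|g_c|). \tag{3.4}$$
Pass to a subsequence along which every $(g_c,1)/|(g_c,1)|$ converges to a unit vector $y_c\in\mathbb C^{k+1}$.

At a test vertex, let $\gamma$ be the first column of its matrix. The $k+1$ vectors $(u_e,u_e\gamma)$ lie in a subspace of dimension $k$, so their determinant vanishes. Moreover $u_e\gamma\to1$. The vectors coming from anchors thus converge to the constants $(w,1)$. By (3.4), the vector coming from a point vertex $c$ converges to $y_c$ after division by $|(g_c,1)|$. The limiting determinant vanishes, so the points $[y_c]$ pass the test.

By Lemma 3.3, at the point vertices of the three bits we have $[g_c:1]\to[w^{b_j}:1]$ with $b_1+b_2+b_3=1$. Hence $g_c\to w^{b_j}$. Since $C_A\to I$, the decoded values are eventually $b_1,b_2,b_3$, a contradiction. $\square$

### 3.3 Networks in the frequency plane

**Definition 3.5.** A *system* is a finite list of $n\ge1$ clauses, each with three *shifts* $h_1,h_2,h_3\in L$. Every bit occurs in at least one clause, and $\Delta$ denotes the largest number of clauses containing one bit.

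Given a torus $\Omega=\mathbb C/\sigma L$ and $\tau\in\mathbb C$, an *assignment* $\beta$ consists of a measurable function $\beta_b:\Omega\to\{0,1\}$ for each bit $b$. A clause with bits $b_1,b_2,b_3$ *holds at* $\omega$ if
$$\beta_{b_1}(\omega+h_1\tau)+\beta_{b_2}(\omega+h_2\tau)+\beta_{b_3}(\omega+h_3\tau)=1 .$$
We denote by $\nu(\beta)$ the probability that a uniformly chosen clause fails at a uniformly chosen $\omega$.

Forgetting the shifts, Section 3.2 gives a finite network with $O(n)$ edges. Number its vertices $1,\dots,V$. For an edge $e$ between a vertex of a clause and a vertex of its $j$-th bit, put $h_e=h_j$ if the left end belongs to the clause, and $h_e=-h_j$ otherwise. Put $h_e=0$ for all other edges.

The *covering network* has vertices $(c,\omega)$ and edges $(e,\omega)$, with $\omega\in\Omega$. If $e$ has left end $c$ and right end $c'$, then $(e,\omega)$ joins $(c,\omega)$ to $(c',\omega+h_e\tau)$ and has the labels of $e$. This is exactly the network of the infinite set of clauses in Definition 3.5.

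We now place it in the plane. Let $0\neq\sigma\in L+\zeta L$, $\tau\in\mathbb Z$ and $z\in\mathbb Q$, and represent $\Omega$ by the square $\sigma\,[0,1)^2$. To each vertex we associate a root of unity and a coset:
$$\begin{aligned}
\rho_c&=1, & F(c,\omega)&=z+\omega+\zeta c+L &&\text{if $c$ is left},\\
\rho_c&=\zeta^{-1}, & F(c,\omega)&=\zeta^{-1}(z+\omega+c)+L &&\text{if $c$ is right}.
\end{aligned}$$
Let $(e,\omega)$ have left end $(c,\omega)$ and right end $(c',\omega')$. Since $\omega'-\omega\in h_e\tau+\sigma L$, we can write uniquely $\omega'-\omega=\ell+\zeta\ell'$ with $\ell,\ell'\in L$. For fixed $e$, the pair $(\ell,\ell')$ takes at most four values, each on a rectangle. To the edge we associate the frequency
$$\xi(e,\omega)=z+\omega+\zeta c+c'+\ell=z+\omega'+c'+\zeta(c-\ell'). \tag{3.5}$$
The two expressions show that $\rho_c\,\xi(e,\omega)\in F(c,\omega)$ and $\rho_{c'}\,\xi(e,\omega)\in F(c',\omega')$. The next lemma excludes all other incidences. Let $H=\{\pm\zeta^g:g\in\mathbb Z\}$.

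**Lemma 3.6.** *Given a system, one can compute $\sigma,\tau$ and $z\in[0,1]$ as above, with $V^{-O(1)}\le|\sigma|\le1$, such that the following hold.*

*i) If $\rho\in H$ and $\rho\,\xi(e,\omega)\in F(c,\theta)$, then $\rho=\rho_c$ and $(c,\theta)$ is an end of $(e,\omega)$.*

*ii) The points $\rho\,\xi(e,\omega)$, with $\rho\in H$, are pairwise distinct. So are the cosets $\rho F(c,\omega)$, with $\rho\in H\cap L$.*

*iii) $\tau/\sigma\notin\mathbb Q(i)$, and for every $\ell\in L$ the number $\operatorname{Re}(\ell\tau/\sigma)$ is an integer or is irrational.*

*If all shifts are zero, the computation takes polynomial time.*

*Proof.* For $\ell,\ell'\in L$ with $\ell'\ne0$, the number $\ell+\zeta\ell'$ is a nonzero algebraic integer whose conjugates have modulus at most $|\ell|+|\ell'|$. Hence
$$|\ell+\zeta\ell'|\ge(|\ell|+|\ell'|)^{-[\mathbb K:\mathbb Q]}. \tag{3.6}$$
Let $J=J_0V^3$, where $J_0$ is a large integer depending on $N$. By (3.6), we can choose $\eta$ with $V^{-O(1)}\le\eta\le1/J$ such that $\operatorname{dist}(\zeta^{\pm1}j,L)>2\eta$ for $1\le j\le V$. The pigeonhole principle gives $\sigma=\ell+\zeta\ell'$ with $|\sigma|\le\eta$ and $0<|\ell'|=O(1/\eta)$. Then $\sigma\notin\mathbb Q(i)$, and $|\sigma|\ge V^{-O(1)}$ by (3.6).

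Let $\tau$ be twice the norm of $\sigma$ from $\mathbb K$ to $\mathbb Q$. Then $\tau/(2\sigma)$ is an algebraic integer, and hence so is every $\operatorname{Re}(\ell\tau/\sigma)$. This proves iii).

Two points of the square $\sigma[0,1)^2$ are at distance less than $2\eta<1$. By the choice of $\eta$, distinct vertices $(c,\theta)$ on the same side therefore have distinct cosets. This proves i) when $\rho=\rho_c$, for any $z$.

If $\rho\ne\rho_c$, the relation $\rho\,\xi(e,\omega)\in F(c,\theta)$ implies
$$\operatorname{dist}\big((\rho-\rho_c)z-y,\ L\big)<3/J, \tag{3.7}$$
where $y$ depends only on $\rho$, $e$, $c$ and the value of $\ell$ in (3.5). There are at most $8NV^3$ such inequalities. As $z$ ranges over $\{1/J,\dots,J/J\}$, the points $(\rho-\rho_c)z$ lie on a segment of length at most $2$, with spacing $|\rho-\rho_c|/J$. Each inequality (3.7) thus holds for $O(1)$ values of $z$, with a constant independent of $J_0$. For large $J_0$, some $z$ satisfies none of them. This proves i).

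For ii), suppose that $\rho\,\xi(e,\omega)=\xi(e',\omega')$. This point lies in the coset of a left vertex, so $\rho=1$. Applying i) to the point and to its product with $\zeta^{-1}$, we see that the two edges have the same ends, so they coincide.

Next suppose that $\rho F(c,\omega)=F(c',\omega')$ with $\rho\in H\cap L$. Applying i) to an edge at $(c,\omega)$ gives $\rho\rho_c=\rho_{c'}$. Since $\zeta^{\pm1}\notin L$, we get $\rho=1$ and $\rho_c=\rho_{c'}$. The two vertices are on the same side, so they coincide.

Both $\sigma$ and $z$ are found by searching polynomially many candidates, with exact arithmetic in the fixed field $\mathbb K$. $\square$

We can now convert a system into a dataset.

**Theorem 3.7.** *Let $N\notin\{1,2,4\}$ and $\kappa\ge1$. There is a constant $K=K(N,\kappa)$ with the following property. Given a system, and $\Omega,\tau$ as in Lemma 3.6, one can compute a nonzero dataset $\mathscr F$ of $m_0$ step images such that:*

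*i) for every assignment $\beta$ there is $\Psi_\beta$ with $\mathscr E[\mathscr F,\Psi_\beta]\le K\nu(\beta)\|\mathscr F\|^2$, whose dictionary is a frame for $S(\Psi_\beta)$ with bounds independent of $\beta$;*

*ii) for every $\Psi$ there is an assignment $\beta$ with $\nu(\beta)\|\mathscr F\|^2\le K\Delta\,\mathscr E[\mathscr F,\Psi]$.*

*Proof.* We first use $k$ images. For each edge $(e,\omega)$ and each end $c$ of $e$, set
$$x\big(\pm\rho_c\,\xi(e,\omega)\big)=a_{c,e},$$
and set $x=0$ elsewhere. This is consistent by Lemma 3.6 ii). The function $x$ is real, even, and constant on each of finitely many rectangles that make up its support, so it defines step images. Moreover $\|\mathscr F\|^2=2|\sigma|^2\sum_{c,e}|a_{c,e}|^2$, which is comparable to $n|\sigma|^2$.

The maps $\omega\mapsto\pm F(c,\omega)$ are injective, preserve Lebesgue measure, and have disjoint ranges. Outside these ranges the integrand of (3.2) vanishes.

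To prove ii), define the field $u_{(e,\omega)}=v(\xi(e,\omega))$. On $F(c,\omega)$, keep only those terms of (3.2) that come from the edges at $(c,\omega)$. At these points $x$ equals the labels. The vector $v$ equals $u$ if $c$ is left, and $u\Pi^{-1}$ if $c$ is right, and the factor $\Pi^{-1}$ can be absorbed into $C$. Therefore
$$\mathscr E[\mathscr F,\Psi]\ge\sum_{c=1}^V\int_\Omega\delta_{(c,\omega)}(u)\,d\omega .$$
Let $\beta$ consist of the decoded values of $u$, which are measurable in $\omega$. By Lemma 3.4 ii), the defects on the patch of a violated clause add up to more than $\varepsilon$. Each vertex lies in at most $\Delta$ patches, and the shifts preserve measure. The right side is thus at least $\varepsilon\, n|\sigma|^2\nu(\beta)/\Delta$.

To prove i), let $u$ be the field of Lemma 3.4 i), and set $v(\zeta^g\xi(e,\omega))=u_{(e,\omega)}\Pi^g$. If $N$ is odd, give $v$ the same values at the opposite points. Set $v=0$ elsewhere. By Lemma 3.6 ii), $v$ is well defined and satisfies (3.1). For either parity of $N$, the vector $v(-\xi)$ is $v(\xi)$ times a fixed permutation matrix.

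By Lemma 3.6 i), all the terms discarded above now vanish. The integrand of (3.2) at $\pm F(c,\omega)$ is then exactly $\delta_{(c,\omega)}(u)$, and the error is $O(n|\sigma|^2\nu(\beta))$. Moreover, $v$ has values in a finite set and support in a bounded set, both independent of $\beta$. So only finitely many matrices $\sum_{\xi\in F}v(\xi)^*v(\xi)$ can occur, which gives common frame bounds.

Finally, suppose that $4$ divides $N$. Split each label into four parts $a^1,\dots,a^4\in\mathbb Q^{k/4}$. For $\xi=\rho_c\,\xi(e,\omega)$, redefine
$$x(\pm\xi)=a^1\pm ia^2,\qquad x(\pm i\xi)=a^3\pm ia^4 .$$
This gives $k/4$ real images with the same $\|\mathscr F\|$. By (3.1), the four distinct cosets $i^jF(c,\omega)$ carry the same subspace, up to relabeling their points. By the parallelogram law, the four new integrands have the same sum as the two old ones. Hence $\mathscr E[\mathscr F,\Psi]$ is unchanged for every $\Psi$. $\square$

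## 4. Obstructions to solving the approximation problem

We now state the main result. Each part follows from Theorem 3.7 by choosing a suitable system.

**Theorem 4.1.** *Let $N\notin\{1,2,4\}$ and $\kappa\ge1$, and consider datasets of $m_0$ images.*

*i) There is a dataset of step images with $\mathscr E^*[\mathscr F]=0$ and no optimal generators. The infimum is approached by dictionaries that are frames for their spans, with common bounds.*

*ii) No algorithm decides, given a dataset of step images, whether $\mathscr E^*[\mathscr F]=0$.*

*iii) No algorithm decides, given a dataset of step images, whether optimal generators exist. This remains true under the promise that $\mathscr E^*[\mathscr F]=0$.*

*iv) There is $\varepsilon_0=\varepsilon_0(N,\kappa)>0$ such that, for every fixed $\eta\in(0,\varepsilon_0)$, it is NP-hard to distinguish nonzero datasets of digital images with $\mathscr E^*[\mathscr F]\le\eta\|\mathscr F\|^2$ from those with $\mathscr E^*[\mathscr F]\ge\varepsilon_0\|\mathscr F\|^2$. In particular, $\mathscr E^*$ is NP-hard to approximate within any constant factor.*

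We use the fact that clauses with auxiliary bits can express any Boolean condition [18]. Explicitly, let $s,t,s',t'$ denote fresh bits each time.

- The clauses $a+s+t=1$ and $b+s+t=1$ express $a=b$. Adding $a+b+s'=1$ forces $a=b=0$.
- With a bit forced to be $0$, the clause $a+\bar a+0=1$ expresses negation.
- The disjunction $a\vee b\vee c$ holds exactly when the clauses $\bar a+s+t=1$, $b+t+s'=1$, $\bar c+s'+t'=1$ can be satisfied.

A *local rule* consists of a finite alphabet $\mathcal A$, a finite window $W\subset L$, and a set of allowed patterns in $\mathcal A^W$. A *configuration* is a map $L\to\mathcal A$ that shows an allowed pattern on every translate of $W$. For a measurable $\alpha:\Omega\to\mathcal A$, we call $\omega$ *good* if the pattern $(\alpha(\omega+h\tau))_{h\in W}$ is allowed.

**Lemma 4.2.** *Given a local rule, one can compute $\Omega,\tau$ satisfying Lemma 3.6 iii), and a dataset $\mathscr F$ of $m_0$ step images, with the following properties.*

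*i) $\mathscr E^*[\mathscr F]=0$ if and only if the rule has a configuration. In that case the infimum is approached with common frame bounds.*

*ii) Some $\Psi$ has zero error if and only if, for some measurable $\alpha$, almost every $\omega$ is good.*

*Proof.* Encode the letters by strings of bits. Using the equality clauses above, copy the bits at $\omega+h\tau$, for $h\in W$, into fresh bits at $\omega$. Then express that these copies encode an allowed pattern, using further auxiliary bits at $\omega$. This gives a system, to which we apply Theorem 3.7.

Every $\alpha$ extends to an assignment whose clauses hold at all good points. Conversely, every assignment yields an $\alpha$ for which $\omega$ is good whenever all the clauses hold at $\omega$. This proves ii). It also shows that $\mathscr E^*[\mathscr F]=0$ exactly when the proportion of good points can be made arbitrarily close to $1$.

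If it can, then for each finite $D\subset L$ there are $\alpha$ and $\omega$ such that all the points $\omega+h\tau$, $h\in D$, are good. A configuration exists by compactness.

For the converse, the action $\omega\mapsto\omega+h\tau$ of $L\cong\mathbb Z^2$ preserves measure, and it is free because $\tau/\sigma\notin\mathbb Q(i)$. For such an action and any $r$, the Rokhlin lemma [19] gives a measurable set $B$ whose translates $B+h\tau$, $h\in\{0,\dots,r-1\}^2$, are disjoint and cover a proportion at least $1-1/r$ of $\Omega$. On $B+h\tau$, let $\alpha$ be the letter of a given configuration at $h$. The proportion of good points tends to $1$ as $r\to\infty$. The frame bounds come from Theorem 3.7 i). $\square$

*Proof of Theorem 4.1.* The characters of $\Omega$ are $\chi_\ell(\omega)=\exp\big(2\pi i\operatorname{Re}(\ell\omega/\sigma)\big)$, $\ell\in L$. By Lemma 3.6 iii), each $\chi_\ell(\tau)$ either equals $1$ or is not a root of unity.

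**Part i).** Take the alphabet $\{\pm1\}$, and the rule that horizontal neighbors have opposite signs. It has a configuration, so $\mathscr E^*[\mathscr F]=0$. Optimal generators would give a measurable $\alpha:\Omega\to\{\pm1\}$ with $\alpha(\omega+\tau)=-\alpha(\omega)$ almost everywhere. Since no $\chi_\ell(\tau)$ equals $-1$, all the Fourier coefficients of $\alpha$ would vanish, which is impossible.

**Part ii).** By Berger's theorem [20], no algorithm decides whether a local rule has a configuration. The claim follows from Lemma 4.2 i).

**Part iii).** We reduce from the halting problem. Consider a Turing machine that starts at the first cell of an empty one-way tape and never moves off its left end. We define a rule with two layers.

A letter of the first layer is a blank, a wall, an end marker, or a cell. A cell carries a tape symbol, and possibly the head with its state. A wall may be marked as a *seed*. Every nonblank letter also carries a flag, *go* or *stop*. We impose the following local conditions.

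1. A seed is followed on its right by an empty cell with the head in the initial state, and then by an end marker.
2. Horizontally adjacent nonblank letters have the same flag. A cell with the head has flag *stop* exactly when its state is halting.
3. Above a wall with flag *go* there is an unmarked wall. Above a cell with flag *go* there is a cell, whose content is obtained by one step of the machine from the lower cell and its two neighbors. At most one of these three letters may carry a head.
4. Above an end marker with flag *go* there is an empty cell, which receives the head if the machine moves it there. That cell is followed by an end marker.

The second layer is a sign. The signs at $h$ and $h+1$ must be opposite unless there is a seed at $h$. Blanks with alternating signs form a configuration, so $\mathscr E^*[\mathscr F]=0$ for every machine. We claim that optimal generators exist exactly when the machine halts.

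Suppose that the machine does not halt, and that almost every point is good for some $\alpha$. Then $\alpha$ gives a configuration on almost every orbit. By induction, the $t$-th row above a seed starts with an unmarked wall, followed by the first $t+1$ cells of the tape at time $t$ and an end marker. So there is no seed above a seed. By Poincaré recurrence for $\omega\mapsto\omega+i\tau$, the set of seeds is null. The second layer then contradicts the argument of part i).

Suppose now that the machine halts. Its computation is a finite triangle which, surrounded by blanks, obeys conditions 1–4. Put its seed at $0$. Choose $r\ge1$ so that every translate of the window meeting the triangle lies in $\{|h|\le r\}$.

The subgroup $L_0=\{\ell\in L:\chi_\ell(\tau)=1\}$ lies on a real line, since two independent elements would force $\tau/\sigma\in\mathbb Q(i)$. Hence there is $\ell\in L$ such that $\ell h\notin L_0$ for all $h\in L$ with $0<|h|\le2r$. The numbers $\chi_\ell(h\tau)$, $|h|\le r$, are then distinct. Let $B$ be the preimage under $\chi_\ell$ of a short open arc, so that the sets $B+h\tau$, $|h|\le r$, are disjoint.

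On $B+h\tau$, let the first layer be the letter at $h$ of the triangle surrounded by blanks. Let it be blank elsewhere. Since $\chi_\ell(\tau)$ is not a root of unity, every $\omega$ has a least $j\ge0$ with $\omega+j\tau\in B$. Give $\omega$ the sign $(-1)^j$. Every point is now good, and Lemma 4.2 ii) gives generators with zero error. This proves the claim.

**Part iv).** We use the PCP theorem in the following form [21]. There is $\gamma_0>0$ such that, among 3-CNF formulas in which each variable occurs five times, it is NP-hard to distinguish satisfiable formulas from those where every assignment violates a proportion at least $\gamma_0$ of the disjunctions.

Replace each disjunction by a bounded number of clauses with fresh auxiliary bits, and let all shifts be zero. We obtain a system with $n$ clauses and $\Delta=O(1)$. In the first case some assignment has $\nu(\beta)=0$. In the second case, at every $\omega$ a fixed positive proportion of the clauses fails. By Theorem 3.7, we can compute in polynomial time a dataset of step images such that, respectively,
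$$\mathscr E^*[\mathscr F]=0\qquad\text{or}\qquad\mathscr E^*[\mathscr F]\ge4\varepsilon_0\|\mathscr F\|^2,$$
with $\varepsilon_0=\varepsilon_0(N,\kappa)>0$.

It remains to digitize $\mathscr F$. Since $\ell=0$ in (3.5), each $\widehat{f_s}$ is a combination, with bounded coefficients, of $O(n)$ indicator functions of squares of side $|\sigma|$ at distance $O(n)$ from the origin. Thus $\|\nabla f_s\|_\infty\le n^{O(1)}$. Each square contributes to $f_s$ a modulated and rotated product of two sinc functions, whose squared norm outside $[-p/2,p/2)^2$ is $O(1/p)$. Also $\|\mathscr F\|\ge n^{-O(1)}$.

Fix a small $\theta>0$. We can choose an odd $p$, and then an odd $q$ and an integer $M$, all polynomial in $n$, with the following effect. Truncating to $[-p/2,p/2)^2$, and replacing the values on each pixel by a multiple of $1/M$ within $1/M$ of the value at its center, gives in polynomial time a dataset $\mathscr F'$ with $\|\mathscr F'-\mathscr F\|\le\theta\|\mathscr F\|$.

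Orthogonal projections are contractions, so $\sqrt{\mathscr E^*}$ is $1$-Lipschitz in the dataset. In the two cases we get, respectively,
$$\frac{\sqrt{\mathscr E^*[\mathscr F']}}{\|\mathscr F'\|}\le\frac{\theta}{1-\theta}\qquad\text{or}\qquad\frac{\sqrt{\mathscr E^*[\mathscr F']}}{\|\mathscr F'\|}\ge\frac{2\sqrt{\varepsilon_0}-\theta}{1+\theta}.$$
For small $\theta$, the first bound is at most $\sqrt\eta$ and the second is at least $\sqrt{\varepsilon_0}$. The dataset $M\mathscr F'$ consists of digital images and has the same ratio. $\square$

**Remark 4.3.** Nonexistence is not caused by the discontinuities of the Fourier transforms. On the cosets $\rho F(c,\omega)$, multiply $x$ by a smooth weight $w_c(\omega)$ that is positive almost everywhere and vanishes to infinite order on the sides of all the rectangles involved. This multiplies the integrand of (3.2) by the bounded factor $w_c^2$. The infimum in part i) is therefore still zero and still not attained, and the data are now real band-limited Schwartz functions.

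**Remark 4.4.** As in [1], the infimum is taken over all generators. We have not treated the variant in which only Parseval dictionaries compete. Parts ii) and iii) are proved for step images and not for digital ones, and in part iv) the spacing $q$ grows with the input. The proof does not determine the complexity for a fixed $q$.

## References

[1] D. Barbieri, C. Cabrelli, E. Hernández, U. Molter, "Optimal translational-rotational invariant dictionaries for images," arXiv:1909.01887 (2019).

[2] D. Barbieri, C. Cabrelli, E. Hernández, U. Molter, "Approximation by group invariant subspaces," *J. Math. Pures Appl.* 142 (2020); arXiv:1907.08300.

[3] A. Aldroubi, C. Cabrelli, D. Hardin, U. Molter, "Optimal shift invariant spaces and their Parseval frame generators," *Appl. Comput. Harmon. Anal.* 23 (2007).

[4] A. Aldroubi, R. Tessera, "On the existence of optimal subspace clustering models," arXiv:1008.4811 (2010).

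[5] C. Cabrelli, C. A. Mosquera, "Subspaces with extra invariance nearest to observed data," arXiv:1501.03187 (2015).

[6] D. Barbieri, C. Cabrelli, E. Hernández, U. Molter, "Learning optimal smooth invariant subspaces for data approximation," arXiv:2311.12544 (2023).

[7] E. J. Bekkers et al., "Roto-translation covariant convolutional networks for medical image analysis," *Proc. MICCAI* (2018).

[8] A. M. Tillmann, "On the computational intractability of exact and approximate dictionary learning," *IEEE Signal Process. Lett.* 22 (2015).

[9] N. Gillis, F. Glineur, "Low-rank matrix approximation with weights or missing data is NP-hard," *SIAM J. Matrix Anal. Appl.* 32 (2011).

[10] V. de Silva, L.-H. Lim, "Tensor rank and the ill-posedness of the best low-rank approximation problem," *SIAM J. Matrix Anal. Appl.* 30 (2008).

[11] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," *Lecture Notes in Math.* 1346 (1988).

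[12] T.-S. Tay, "Rigidity of multi-graphs I. Linking rigid bodies in n-space," *J. Combin. Theory Ser. B* 36 (1984).

[13] M. N. Kolountzakis, "Multi-lattice tiles," *Int. Math. Res. Not.* (1997).

[14] M. Laczkovich, "Closed sets without measurable matching," *Proc. Amer. Math. Soc.* 103 (1988).

[15] S. Brandt et al., "LCL problems on grids," arXiv:1702.05456 (2017).

[16] S. Gao, S. Jackson, E. Krohne, B. Seward, "Continuous combinatorics of abelian group actions," arXiv:1803.03872 (2018).

[17] M. Bownik, "The structure of shift-invariant subspaces of $L^2(\mathbb R^n)$," *J. Funct. Anal.* 177 (2000).

[18] T. J. Schaefer, "The complexity of satisfiability problems," *Proc. STOC* (1978).

[19] Y. Katznelson, B. Weiss, "Commuting measure-preserving transformations," *Israel J. Math.* 12 (1972).

[20] R. Berger, "The undecidability of the domino problem," *Mem. Amer. Math. Soc.* 66 (1966).

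[21] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM* 45 (1998).
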